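# How Bounded Bisimulation Contractions Grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rooted $k$-contraction of Bolander and Burigana is a smallest model $k$-bisimilar to a given finite pointed Kripke model. As $k$ increases, the sizes of these contractions form a sequence, which we call the profile of the model. We ask which sequences are profiles. For a language with infinitely many atoms and any fixed finite number $n\ge 2$ of modalities, we answer the question exactly: the profiles of finite models are the bounded sequences that pass an explicit test with one counter. If infinite models are allowed, the same test also characterizes the unbounded profiles. With a single modality, passing the test is necessary but not sufficient. Finally, a variant of the test characterizes the automaticity functions of regular languages, when the alphabet is not fixed in advance.

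## 1 Introduction

Two finite pointed Kripke models are $k$-bisimilar exactly when no formula of modal depth at most $k$ distinguishes them [1]. Bolander and Burigana [2] construct a smallest model $k$-bisimilar to a given one, its *rooted $k$-contraction*. The number $c(k)$ of its worlds measures how much must be stored in order to reason to depth $k$. In applications the depth varies. For instance, the epistemic planner of Bolander, Burigana and Montali [3] raises it until a plan is found. It is therefore natural to ask how the cost can depend on the depth: *which sequences $c(0),c(1),c(2),\dots$ occur?*

The answer depends on the history of the sequence. Some model has contraction sizes $1,1,3,3,3,4$ at depths $0,\dots,5$, but no model has sizes $1,2,3,3,3,4$. We show that one integer records all the history that matters. Suppose that $c$ is non-decreasing, starts at $c(0)=1$, and increases at depths $k_1<k_2<\cdots$ by the amounts $m_1,m_2,\dots$. Put
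$$T_0=0,\qquad T_i=\min\bigl\{2k_i-1,\ \max\{T_{i-1},k_i-1\}+m_i\bigr\}.$$
With infinitely many atoms, at least two modalities and no frame conditions, $c$ occurs if and only if $k_i\le T_{i-1}+m_i+1$ for all $i$ (Theorem 5.9). The model can be taken finite if $c$ is bounded. Most of the work goes into showing that two modalities are enough. One modality is not, and we leave the exact answer for that case open.

The closest earlier work concerns deterministic automata. There, the counterparts of rooted contractions are minimal cover automata [4], and the sequence of their sizes is called *automaticity* [9]. Karp's theorem [6,9] says that a non-regular language has automaticity at least $(k+3)/2$ for infinitely many $k$. Jeż and Maletti [5] compute all the sizes for a given automaton, by combining the depths of states with the lengths of separating words. The diagrams of Section 3 carry that idea over to Kripke models. For linear recurrences, an exact rule for the size of each increase is classical [7]. We know of no earlier description of all possible sequences, either for Kripke models or for automata. Theorem 6.2 gives one for regular languages over unrestricted finite alphabets.

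## 2 Preliminaries

We fix a countably infinite set $\mathcal P$ of atoms and a finite non-empty set $\mathcal I$ of modalities. A *pointed model* $\mathcal M=((W,R,V),r)$ consists of a set $W$ of worlds, a relation $R_\ell$ on $W$ for each $\ell\in\mathcal I$, a valuation $V:\mathcal P\to 2^W$, and a designated world $r$, the *root*. Models may be infinite. We write $R_\ell(w)$ for the set of $\ell$-successors of $w$.

**Definition 2.1.** Two worlds, possibly of different models, are *$0$-bisimilar* if they satisfy the same atoms. They are *$(h+1)$-bisimilar* if they are $0$-bisimilar and, for all $\ell$, every $\ell$-successor of either is $h$-bisimilar to some $\ell$-successor of the other. We write $\sim_h$ for $h$-bisimilarity, and $[w]_h$ for the class of $w$ in its model. Pointed models are $h$-bisimilar if their roots are.

Unreachable worlds play no role, so we assume that every world is reachable from the root. The *depth* $d(w)$ is the length of a shortest path from $r$ to $w$. For a given $k$, the *bound* of $w$ is $b(w)=k-d(w)$. A world $x$ is a *maximal representative* if $b(x)\ge0$ and $[x]_{b(x)}$ contains no world of smaller depth than $x$.

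**Theorem 2.2 ([2]).** *Let $\mathcal M$ be finite and let $k\ge0$. The classes $[x]_{b(x)}$ of the maximal representatives $x$ are the worlds of a pointed model, the rooted $k$-contraction. This model is $k$-bisimilar to $\mathcal M$ and has the least number of worlds among such models.*

## 3 Defining Profiles and Diagrams

**Definition 3.1.** Let $c_{\mathcal M}(k)$ be the least number of worlds of a pointed model $k$-bisimilar to $\mathcal M$. The sequence $c_{\mathcal M}$ is the *profile* of $\mathcal M$.

We consider only models for which every $c_{\mathcal M}(k)$ is finite. To treat all $k$ at once, we give each world a second coordinate besides its depth.

**Definition 3.2.** Fix a well-order of $W$ along which depth is non-decreasing. A world $w$ is a *point* if it is the least element of $[w]_h$ for some $h$. The least such $h$ is denoted by $s(w)$. The point $w$ lies in *row* $d(w)$ and *column* $s(w)$, and its *birth* is $d(w)+s(w)$. The *diagram* of $\mathcal M$ is the multiset of the positions $(d(w),s(w))$ of its points.

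The root has position $(0,0)$ and is the only point in row $0$. Column $0$ has one point for each set of atoms that labels some world.

**Example 3.3.** Consider a chain of $n\ge2$ worlds with the same atoms, rooted at its first world. For $d\ge1$, the world of depth $d$ can first be distinguished from the earlier worlds at modal depth $n-d$. Its position is thus $(d,n-d)$, and its birth is $n$. Accordingly, the profile is $1$ for $k<n$, and $n$ for $k\ge n$.

**Lemma 3.4.** *The number of points of birth at most $k$ is $c_{\mathcal M}(k)$.*

**Proof.** A world $w$ is a point of birth at most $k$ iff $b(w)\ge0$ and $w$ is least in $[w]_{b(w)}$. Such a world is a maximal representative, and it is determined by its class $[w]_{b(w)}$. Conversely, if $x$ is a maximal representative, then the least element of $[x]_{b(x)}$ has the same depth as $x$, so it is such a world. For finite $\mathcal M$, the claim now follows from Theorem 2.2.

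In general, for $d\le k$, the points of birth at most $k$ in row $d$ correspond to the $\sim_{k-d}$-classes that occur at depth $d$ and at no smaller depth. By matching paths, two $k$-bisimilar models realize the same $\sim_{k-d}$-classes at depth at most $d$, and also at depth at most $d-1$. They therefore have equally many points of birth at most $k$. Apply this to $\mathcal M$ and a finite model $k$-bisimilar to it. ∎

The next lemma is the only constraint on diagrams that we need. Its second half is a depth-sensitive form of Moore's partition refinement argument [8].

**Lemma 3.5.** *For each $k$, the rows occupied by points of birth at most $k$ form an initial segment of $\mathbb N$. So do the columns.*

**Proof.** Let $w$ be a point at position $(d,s)$, with $d+s\le k$.

Suppose $d\ge1$. Take a predecessor $p$ of $w$ of depth $d-1$, and let $p'$ be least in $[p]_{k-d+1}$. Then $d(p')\le d-1$, and $p'$ has a successor in $[w]_{k-d}$. Since $w$ is least in that class, this successor has depth at least $d$. Hence $d(p')=d-1$, and $p'$ is a point of birth at most $k$.

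Suppose $s\ge2$. Some $v<w$ satisfies $v\sim_{s-1}w$, and $v\not\sim_s w$. So, for some $\ell$, one of $v,w$ has an $\ell$-successor $x$ that is $(s-1)$-bisimilar to no $\ell$-successor of the other. The other does have an $\ell$-successor $y\sim_{s-2}x$. The least elements of $[x]_{s-1}$ and $[y]_{s-1}$ are distinct and $(s-2)$-bisimilar, and they have depth at most $d+1$. The greater of the two is therefore a point in column $s-1$, of birth at most $k$.

Finally, column $0$ is occupied by the root. ∎

## 4 Properties of Profiles

Let $c$ be a non-decreasing sequence of integers with $c(0)=1$. Its *jumps* are the numbers $k\ge1$ with $c(k)>c(k-1)$. We list them as $k_1<k_2<\cdots$, and put $k_0=0$ and $m_i=c(k_i)-c(k_i-1)$.

**Definition 4.1.** For such a sequence $c$, let $T_0=0$ and
$$T_i=\min\bigl\{2k_i-1,\ \max\{T_{i-1},k_i-1\}+m_i\bigr\}.$$
We call $c$ *admissible* if $k_i\le T_{i-1}+m_i+1$ for every jump $k_i$.

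The counter $T_i$ bounds the sum of the largest occupied row and the largest occupied column.

**Theorem 4.2.** *Every profile is admissible.*

**Proof.** By Lemma 3.4, a profile is non-decreasing and starts at $1$, and exactly $m_i$ points have birth $k_i$. Let $A_i$ and $B_i$ be the largest row and column occupied by points of birth at most $k_i$. We prove the condition on $k_i$ together with $A_i+B_i\le T_i$, by induction on $i$. We have $A_0=B_0=0$.

Write $k=k_i$, $m=m_i$, $(A,B)=(A_{i-1},B_{i-1})$ and $(A',B')=(A_i,B_i)$. Call the points of birth $k$ *new*. By Lemma 3.5, each row in $(A,A']$ and each column in $(B,B']$ contains a new point.

Some new point thus lies in a row at most $A+1$, which gives $B'\ge k-A-1$. Hence
$$m\ \ge\ B'-B\ \ge\ k-1-(A+B)\ \ge\ k-1-T_{i-1}.$$
This is the required condition.

It remains to bound $A'+B'$. Only the root lies in row $0$, so $A'\le k$ and $B'\le k-1$. There are two cases.

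If $A+B\ge k$, no new point has both its row above $A$ and its column above $B$. So $A'+B'\le A+B+m\le T_{i-1}+m$.

If $A+B\le k-1$, consider any $d$ with $k-B'\le d\le A'$. Either $d\in(A,A']$, or $d\le A$ and then $k-d\in(B,B']$. In both cases there is a new point at $(d,k-d)$. So $m\ge A'+B'-k+1$.

Together these bounds give $A'+B'\le T_i$. ∎

**Corollary 4.3.** *Every profile $c$ satisfies*

1. *$c(k_i-1)+c(k_i)\ge k_i+1$ for $i\ge1$;*
2. *$m_i\ge k_i-2k_{i-1}$ for $i\ge2$.*

**Proof.** Admissibility gives $T_j\le T_{j-1}+2m_j$ for all $j$, so $T_{i-1}\le2(c(k_i-1)-1)$. For $i\ge 2$ we also have $T_{i-1}\le2k_{i-1}-1$. Substitute each bound into $k_i\le T_{i-1}+m_i+1$. ∎

Item 1 is the modal form of the familiar inequality behind Karp's theorem. Item 2 says that a long plateau can only end in a large jump, however large the contraction already is. The two inequalities together are still weaker than admissibility.

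**Example 4.4.** The sequences $1,2,3,3,3,4,4,\dots$ and $1,1,3,3,3,4,4,\dots$ both satisfy the inequalities of Corollary 4.3. After depth $2$, the counter is $2$ for the first and $3$ for the second. A jump of size $1$ at depth $5$ needs a counter of at least $3$, so only the second is admissible.

## 5 Realizing Admissible Sequences

We now prove the converse of Theorem 4.2 for two or more modalities. We first place points in the plane, and then turn them into a model. Fix an admissible $c$, and put
$$g_i=\max\{0,\,k_i-1-T_{i-1}\},\qquad \mu_i=m_i-g_i,\qquad \tau_i=k_i-k_{i-1}-g_i .$$
Admissibility gives $\mu_i\ge0$. Since $T_{i-1}\ge k_{i-1}$, we also have $\tau_i\ge1$.

**Definition 5.1.** Choose integers $a_i$ with $0\le a_i\le\mu_i$. Start with a point $r$ at $(0,0)$. At any moment, let $A$ and $B$ be the largest occupied row and column. *Stage* $i$ places $m_i$ points, all of birth $k=k_i$, in four phases.

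1. Place $g_i$ *double points*, in rows $A+1,\dots,A+g_i$.
2. Place $\mu_i-a_i$ *column points*, each in the first empty column.
3. Place $a_i$ *row points*, each in the first empty row, but stop early if $A$ reaches $k$.
4. Place the remaining points as column points while $B<k-1$. Place any still left at $(k,0)$, and call them *spare*.

The choice is *legal* if phase 2 never needs a column above $k-1$. The resulting multiset of points is then called a *layout* of $c$.

**Lemma 5.2.** *For a legal choice, after stage $i$ we have $A+B=T_i$, and the occupied rows and the occupied columns form initial segments. Only $r$ lies in row $0$, and non-spare points have distinct positions.*

**Proof.** We use induction on $i$. If $g_i>0$, then $k=A+B+1+g_i$ at the start of the stage, so the double points lie in columns $B+g_i,\dots,B+1$. Whether or not $g_i>0$, after phase 1 we have $A\le k$, $B\le k-1$ and $A+B=T_{i-1}+2g_i\ge k-1$.

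While $A+B\ge k-1$, a column point $(k-B-1,B+1)$ lands in an occupied row, and a row point $(A+1,k-A-1)$ lands in an occupied column. Each therefore raises $A+B$ by exactly one. Spare points occur only when $A=k$ and $B=k-1$. So the stage ends with
$$A+B=\min\{2k-1,\ T_{i-1}+2g_i+\mu_i\}=T_i.$$
No point is placed in row $0$, because $B\le k-1$. Every non-spare point is the first in its row or in its column, so their positions are distinct. ∎

In the model, each point will need an incoming edge to fix its row and an outgoing edge to fix its column.

**Definition 5.3.** Let $w$ be a point of a layout, at position $(d,s)$. If $d\ge1$, its *parent* is the first point placed in row $d-1$. If $s\ge1$, its *witness* is the non-spare point of column $s-1$ with the greatest birth not exceeding that of $w$. The *load* of a point is the number of points of which it is the witness.

By Lemma 5.2, parents and witnesses exist and are born no later than $w$. Consequently:

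> ($*$) The children of a point at $(d,s)$ lie in columns at least $s-1$, and its witness lies in a row at most $d+1$.

**Lemma 5.4.** *Suppose that in a layout every load is at most $4$, and the load of $r$ is at most $2$. Then the layout is the diagram of a model with two modalities, whose worlds are the points of the layout.*

**Proof.** Each point of column $0$ other than $r$ satisfies one atom of its own. All other points satisfy no atoms. Let $F$ be the set of points in rows $0$ and $1$, and let $E(w)$ consist of $F$ and the children of $w$. The edges are as follows.

- If $w$ is in column $0$, put $R_1(w)=E(w)$ and $R_2(w)=\{r\}$.
- If $w$ has witness $x\ne r$, let $R_1(w)$ be $E(w)\cup\{x\}$ or $E(w)\setminus\{x\}$, and let $R_2(w)$ be $\{x\}$ or $\{x,r\}$.
- If $w$ has witness $r$, let $(R_1(w),R_2(w))$ be $(E(w),\varnothing)$ or $(\varnothing,E(w))$.

The bounds on the loads allow us to make different choices for different points with the same witness, and we do so.

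Every point has an edge to each of its children. By ($*$), no edge increases the row by more than one. So the depth of each point is its row.

Let $C_h$ consist of $r$ and all points in columns greater than $h$. We show by induction on $h$ that *the $\sim_h$-classes are $C_h$ and the singletons outside $C_h$.* For $h=0$ this follows from the valuation. Let $h\ge1$. We only have to determine how $C_{h-1}$ splits.

Let $w\in C_h$. If $w\neq r$, its witness differs from $r$, and its witness and children lie in $C_{h-1}$ by ($*$). So in every case $R_1(w)$ contains $r$ and agrees with $F$ outside $C_{h-1}$, while $R_2(w)$ is a non-empty subset of $C_{h-1}$. Hence all elements of $C_h$ are $h$-bisimilar.

Now let $w$ be in column $h$, with witness $x$. If $x=r$, exactly one of $R_1(w),R_2(w)$ is empty, and which one it is identifies $w$. If $x\ne r$, both are non-empty, and $\{x\}$ is the only $\sim_{h-1}$-class other than $C_{h-1}$ that $R_2(w)$ meets. This separates $w$ from $C_h$ and from the points of column $h$ with other witnesses. Points with the same witness $x$ differ in whether their $R_1$-successors meet $\{x\}$, or in whether their $R_2$-successors meet $C_{h-1}$. So $[w]_h=\{w\}$, which completes the induction.

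A point $w\neq r$ of column $s$ is thus $h$-bisimilar to $r$ for $h<s$, and alone in its class for $h\ge s$. Hence $s(w)=s$. ∎

It remains to choose the numbers $a_i$ so that the loads are small. Neither extreme choice works.

**Example 5.5.** For $c=1,1,2,3,4,5,\dots$, always taking the largest $a_i$ gives the points $(1,1),(2,1),(3,1),\dots$ and leaves $r$ alone in column $0$. For $c=1,1,2,4,6,8,\dots$, always taking the smallest legal $a_i$ has the same effect. No model has such a diagram, since worlds with the same atoms throughout the model fall into at most $2^{|\mathcal I|}$ classes of $\sim_1$.

The difficulty is that many stages may end in the same column while the previous column receives nothing. We isolate this as a problem about integer walks.

**Definition 5.6.** A *step* is a pair $(\tau,\mu)$ of positive integers. A *plan* for a sequence of steps chooses, for each step, an integer $a$ with $\max\{0,\mu-\tau\}\le a\le\mu$. The *height* starts at $0$ and changes by $\tau-a$ at each step. A step is *marked* if $a\ge1$. The *trace* of the plan lists the initial height $0$, followed by the heights after the marked steps. A *tie* is a set of entries of the trace that have the same value and have no smaller entry between them.

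**Lemma 5.7.** *Every finite or infinite sequence of steps has a plan in which all ties have at most three entries, and all ties containing the first entry have at most two.*

**Proof.** Each step offers finitely many choices, and any violation appears in a finite prefix. By König's lemma it suffices to treat finite sequences. Call a step *light* if $\mu\le\tau$, and *heavy* otherwise. Light steps at the end can be left unmarked, so we may assume that the sequence ends with a heavy step.

A *block* is a non-empty interval of steps. It *admits* a trace if some plan for the block marks its last step and has that trace. We concatenate the traces of adjacent blocks by shifting each to start where the previous one ends.

An *$e$-arch* is a trace from $0$ to $e$ whose inner entries all exceed $\max\{0,e\}$ and whose ties have at most three entries. A *ledge* is the concatenation of a $0$-arch and a $(-1)$-arch. An inner entry of an arch exceeds both ends of that arch, which gives:

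> (†) In a concatenation of arches, a tie either consists of inner entries of one arch, or consists only of ends of arches.

In particular, if $e>0>f$, then an $e$-arch followed by an $f$-arch is an $(e+f)$-arch.

We say that a block has

- *type N* if it admits $e$-arches for two consecutive integers $e\le0$;
- *type P* if it admits $e$-arches for three consecutive integers $e\ge0$;
- *type Y* if it admits a $0$-arch, a $1$-arch and a ledge.

A block admitting $e$-arches for any three consecutive integers $e$ has type N or P.

*Claim 1. The sequence can be partitioned into blocks that have types.*

Cut after each heavy step. Each block then consists of light steps, whose first components have some sum $H\ge0$, followed by a heavy step $(\tau,\mu)$. Leaving the light steps unmarked gives $e$-arches without inner entries, for $H+\tau-\mu\le e\le H+2\tau-\mu$. If $\tau\ge2$, this includes three consecutive values.

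So let $\tau=1$, and hence $\mu\ge2$. The values are $H+1-\mu$ and $H+2-\mu$. If $H+2-\mu\le0$, the block has type N. Otherwise $H\ge\mu-1\ge1$, so there is a light step. Choose $a=1$ at the last light step, $a=0$ at the other light steps, and $a=\mu$ at the heavy step. The trace is $0,\ H-1,\ H-\mu$. If $H\ge2$, this is an arch and supplies a third consecutive value. If $H=1$, then $\mu=2$ and the trace is a ledge, so the block has type Y. This proves Claim 1.

*Claim 2. Suppose that a block admitting an $e$-arch, with $e\ge1$, is followed by $n\ge1$ blocks. Suppose that these have type Y, except that the last may instead admit a $(-1)$-arch. Then the union of the $n+1$ blocks admits an $(e-1)$-arch.*

Write $n=2q+1$ or $n=2q+2$. After the $e$-arch, use $1$-arches in $q$ blocks. If $n$ is even, use a $0$-arch in the next block. In the remaining $q+1$ blocks use ledges, or the $(-1)$-arch in the last one. The trace ends at $e-1$, and all its inner entries are at least $e$.

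Now count the ends of arches at any given level. There is at most one from the ascent, at most one from the single $0$-arch or from a descent to that level, and at most one from the middle of a ledge. Claim 2 follows by (†).

Take a partition into typed blocks with as few blocks as possible, and fix a type for each block. We show that no N-block comes after a P-block. Otherwise there are consecutive blocks of types $\mathrm P\,\mathrm Y^j\,\mathrm N$, for some $j\ge0$. Let the P-block admit the values $e,e+1,e+2$, with $e\ge0$. Let the N-block admit $f-1,f$, with $f\le0$. There are four cases.

- *$f<0$ and $j\ge1$.* Use the $1$-arch of the last Y-block. Its union with the N-block then admits $f$ and $f+1$, so it has type N.
- *$f<0$ and $j=0$.* Combine $e+1$ or $e+2$ with $f-1$ or $f$. The union admits three consecutive values, so it has a type.
- *$f=0$ and $e\ge1$.* By Claim 2, the union of all $j+2$ blocks admits $e-1,e,e+1$, so it has type P.
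- *$f=0$ and $e=0$.* By Claim 2, the union admits a $0$-arch and a $1$-arch. The union of the first $j+1$ blocks also admits a $0$-arch, by assumption if $j=0$ and by Claim 2 if $j\ge1$. Following this with the $(-1)$-arch of the N-block gives a ledge. So the whole union has type Y.

Each case contradicts the minimality of the partition.

The blocks before the first P-block (all blocks, if there is none) therefore have type N or Y. In these we use negative arches and ledges, respectively. The remaining blocks have type P or Y, and in these we use positive arches. The ends of the arches first decrease strictly, apart from the one repetition within each ledge, and then increase strictly. So a tie among the ends has at most two entries. The first entry of the trace is an end, and the lemma follows by (†). ∎

**Lemma 5.8.** *Every admissible sequence has a layout in which all loads are at most $4$, and the load of $r$ is at most $2$.*

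**Proof.** Put $a_1=\mu_1$. Let $u_i\ge0$ be the value of $k_i-A$ after stage $i$. Call a stage $i\ge2$ *active* if $\mu_i\ge1$. The other stages $i\ge2$ place only double points.

For an active stage $i$, let $i^-$ be the previous active stage, or $1$ if there is none. Put $\bar\tau_i=\tau_{i^-+1}+\dots+\tau_i$. After phase 1 of stage $i$ we have
$$k_i-A=u_{i^-}+\bar\tau_i,\qquad k_i-1-B\ge\bar\tau_i .$$
So any $a_i\ge\mu_i-\bar\tau_i$ is legal at this stage. We take the $a_i$ from the plan that Lemma 5.7 gives for the steps $(\bar\tau_i,\mu_i)$ of the active stages. Then
$$u_i=\max\{0,\ u_{i^-}+\bar\tau_i-a_i\},\tag{1}$$
and the row points of stage $i$, if any, occupy the columns from $u_{i^-}+\bar\tau_i-1$ down to $u_i$.

Let $x$ be a point of column $s-1$. Let $w_0,\dots,w_n$, with $n\ge1$, be the first points with witness $x$, in order of birth. They lie in column $s\ge1$, so they are not spare and their births are distinct. By the definition of witness, no row point enters column $s-1$ in the stages after that of $w_0$, up to and including that of $w_n$.

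For $j\ge1$, the point $w_j$ is not the first in its column, so it is a row point of an active stage. It is the last row point of that stage, since another would enter column $s-1$. Hence that stage is marked and ends with $u=s$. Moreover, $u$ does not drop below $s$ between the stages of $w_1$ and $w_n$, since the first stage where it did would put a row point in column $s-1$. On this interval, (1) shows that $u$ differs from the height of the plan by a constant. So the stages of $w_1,\dots,w_n$ form a tie. Thus $n\le3$, and the load of $x$ is at most $4$.

Finally, suppose that $x=r$, so $s=1$. If $\mu_1\ge1$, stage 1 would place a row point at $(k_1,0)$, and $r$ would not be a witness. So $\mu_1=0$. Then $k_1\ge2$, the point $w_0$ is the double point $(k_1-1,1)$, and $u_1=1$. The argument above now applies from stage 1 onwards. It gives a tie of $n+1$ entries that contains the first entry of the trace. So the load of $r$ is at most $2$. ∎

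**Theorem 5.9 (Characterization of profiles).** *Let $\mathcal P$ be countably infinite and let $|\mathcal I|\ge2$. A sequence of positive integers is the profile of a pointed model iff it is admissible. It is the profile of a finite pointed model iff it is admissible and bounded.*

**Proof.** Profiles are admissible by Theorem 4.2, and those of finite models are bounded. Conversely, let $c$ be admissible. Apply Lemma 5.4 to the layout of Lemma 5.8, and interpret any further modalities by the empty relation. The model has exactly $c(k)$ points of birth at most $k$, so its profile is $c$ by Lemma 3.4. All its worlds are points, so it is finite if $c$ is bounded. ∎

The assumption $|\mathcal I|\ge2$ cannot be dropped.

**Example 5.10.** The sequence $1,1,2,2,3,3,3,\dots$ is admissible. Suppose that it is the profile of a model with one modality. By Lemmas 3.4 and 3.5, the diagram consists of $(0,0)$, $(1,1)$ and $(2,2)$. All worlds then satisfy the same atoms, so two worlds are $1$-bisimilar iff both or neither have a successor. The root has a successor, so the point at $(1,1)$ has none. But the proof of Lemma 3.5, applied to the point at $(2,2)$, produces a point in row $1$ that has a successor. This is a contradiction.

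## 6 Automaticity

In this section we allow only one atom and require deterministic models, but we let the number of modalities vary. The *automaticity* $\alpha_L(k)$ of a language $L$ is the least number of states of a complete deterministic finite automaton (DFA) that agrees with $L$ on all words of length at most $k$ [9]. We view a DFA as a pointed model, with one modality per letter and one atom for acceptance.

**Lemma 6.1.** *If a DFA $\mathcal M$ accepts $L$, then $\alpha_L=c_{\mathcal M}$.*

**Proof.** DFAs that agree on all words of length at most $k$ are $k$-bisimilar, so $c_{\mathcal M}(k)\le\alpha_L(k)$. Conversely, let $\mathcal N$ be a smallest model $k$-bisimilar to $\mathcal M$. A path from its root labelled by a word $z$, with $|z|\le k$, ends in a world that is $(k-|z|)$-bisimilar to the state reached by $z$ in $\mathcal M$. If $|z|<k$, this world has a successor for every letter. Keep one edge for each world and letter, adding a loop where there is none. The resulting DFA agrees with $L$ up to length $k$. ∎

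The empty language has constant automaticity $1$. All other cases are described by a small change to the counter, which reflects that column $0$ now holds at most two points.

**Theorem 6.2 (Characterization of automaticity).** *Let $c$ be a bounded, non-constant, non-decreasing sequence of integers with $c(0)=1$. Put $T'_1=2k_1-1$ and*
$$T'_i=\min\bigl\{2k_i-2,\ \max\{T'_{i-1},k_i-1\}+m_i\bigr\}\qquad(i\ge2).$$
*Then $c=\alpha_L$ for some regular language $L$ over some finite alphabet iff*
$$c(1)\le2,\qquad m_1\ge k_1,\qquad\text{and}\qquad k_i\le T'_{i-1}+m_i+1\ \text{ for all } i\ge2 .$$

**Proof.** Let $c$ be the profile of a DFA, and suppose that $w$ is a point in column $1$. Since all transitions exist, some letter leads from $w$ and from an earlier state to two states that differ in acceptance. Both have depth at most $d(w)+1$. So column $0$ contains a point other than $r$, born no later than $w$.

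By Lemma 3.5, it follows that a point of column $0$ is born at $k_1$. It lies in row $k_1$, so $m_1\ge k_1$. Column $0$ has no third point. Hence $c(1)\le2$, and no point lies at $(k_i,0)$ for $i\ge2$. In the proof of Theorem 4.2 we thus have $A_1+B_1\le 2k_1-1$, and $A_i+B_i\le2k_i-2$ for $i\ge2$. That proof now gives the stated inequalities.

Conversely, assume the three conditions. Run Definition 5.1 with $T'$ in place of $T$ (taking $T'_0=0$) and with $a_i=\mu_i$, making two changes. In stages $i\ge2$, stop placing row points when $A=k_i-1$. In all stages, put the spare points at $(1,k_i-1)$.

Since $m_1\ge k_1$, stage 1 places a row point $f$ at $(k_1,0)$ and ends with $A+B=T'_1$. The proof of Lemma 5.2 applies to the later stages with $2k-2$ in place of $2k-1$. Since $c(1)\le2$, no spare point has birth $1$. So column $0$ consists of $r$ and $f$. Parents and witnesses are defined as before and satisfy ($*$). No point has witness $r$, because $f$ is born in stage 1.

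Take the points as states, with initial state $r$ and with $f$ as the only accepting state. Introduce the following letters.

- For each $w$ in row $1$, a letter sending every state to $w$.
- For each $w$ in a row at least $2$, a letter sending the parent of $w$ to $w$, and all other states to $r$.
- For each $w$ in a column at least $1$, a letter sending $w$ to its witness, and all other states to $r$.

By ($*$), the depth of each state is its row. As in Lemma 5.4, we show by induction that the $\sim_h$-classes are $C_h$ and singletons. This is clear for $h=0$. Let $h\ge1$. A letter of the first kind acts equally on all states, and every other letter sends $C_h$ into $C_{h-1}$. So the states of $C_h$ are $h$-bisimilar. A state $w$ in column $h$ is the only state that its own letter of the third kind sends outside $C_{h-1}$, so $[w]_h=\{w\}$.

The layout is therefore the diagram of this DFA. By Lemmas 3.4 and 6.1, its language has automaticity $c$. ∎
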